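# Portfolio Management at a Fixed Step Size Can Mimic Any Matrix Game

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An investor follows Flåm's rebalancing rule but never reduces the step size. Returns are i.i.d., strictly positive, and take finitely many values. The mean motion of the rule climbs a concave function. Nonetheless, for each step size in $(0,1)$ and each $n\times n$ matrix game, there are markets with $2n+1$ assets in which the relative holdings of $n$ assets track, on a slow time scale, the replicator dynamics of that game. Consequently, each step size admits a five-asset market in which wealth either explodes or vanishes exponentially, both with positive probability. It also admits a seven-asset market in which, almost surely, wealth has no long-run growth rate. The markets depend on the step size, and the growth rates involved are small.

*Keywords:* portfolio selection, growth of wealth, constant step size, replicator dynamics, lottery model, path dependence.

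*JEL Classification:* C61, C62, G11.

## 1. INTRODUCTION

Picture an investor who uses the rule of Flåm [9], shifting savings in each period towards the assets that just beat the portfolio. The theory of that rule asks for dwindling steps. But someone who keeps no statistics cannot tell whether the market has changed, and may prefer to keep the step fixed. *If the market in fact never changes, does it determine this investor's long-run growth rate? And what kinds of motion can the portfolio display?*

One expects tame answers. The mean motion is the replicator dynamics of a game whose log-optimal portfolios form a convex, evolutionarily stable, globally attracting set [9]. A fixed step would seem to add only some jitter.

This paper shows otherwise. Given any step in $(0,1)$ and any matrix game, we build i.i.d. markets in which a group of assets, holding nearly all wealth on average, slowly plays that game (Theorem 4.1). The error bound covers the entire future, so it has long-run consequences. With five assets, chance can decide between exponential growth and exponential decay (Theorem 5.1). With seven, the growth rate can fail to exist almost surely (Theorem 5.2). Both conclusions hold from every fully diversified initial portfolio. For steps near 1, three assets already produce dependence on the initial portfolio (Proposition 2.1).

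The fixed-step recursion occurs in three other literatures. In machine learning it is Soft-Bayes, whose regret bound limits the loss of growth but does not describe the trajectories [15]. In prediction markets it governs the wealth of bettors who share a Kelly fraction, and there the focus has been on survival and price accuracy [3], [5], [13]. In ecology it is the lottery model with equal death rates [7]. That model is well understood for two species [6], [12]. For more species there are diffusion approximations [11] and general persistence criteria [12], [16].

The closest earlier examples put feedback into the payoffs or the strategies. Schreiber, Benaïm and Atchadé [16] obtain rock-paper-scissors in a lottery model by letting fecundities depend on frequencies. Bottazzi and Dindo [4] obtain multiple stable equilibria from price-dependent investment rules. Here returns are wholly exogenous, and to my knowledge these phenomena have not been established in that setting. The idea of realizing arbitrary dynamics within a narrow class of models is Smale's [17]; see also [1]. The averaging device is the Poisson equation of stochastic approximation [2].

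Section 2 fixes the setting and gives the three-asset example. Section 3 prepares an auxiliary chain, Section 4 proves the main theorem, and Section 5 turns to growth.

## 2. THE SETTING AND A FIRST EXAMPLE

A *market* is an i.i.d. sequence of gross return vectors $X_t=(X_t^a)_{a\in A}$, where $A$ is finite and $X_t$ takes finitely many values, all strictly positive. Fix a step $s\in(0,1)$ and put $\beta:=1-s$. Starting from wealth $S_0=1$ and an *interior* portfolio $p_0$, meaning that all $p_0^a>0$, let

$$m:=\langle p_t,X_{t+1}\rangle,\qquad S_{t+1}=mS_t,\qquad p^a_{t+1}=p^a_t\,(\beta+sX^a_{t+1}/m).\tag{1}$$

This is rule (4) of [9] with $s_t\equiv s$.

Write $\Delta$ for the increment from $t$ to $t+1$, and $E_t$ for conditional expectation at time $t$. State variables without a time index refer to time $t$. Products and logarithms of vectors are coordinatewise. Put $\|v\|:=\max_i v^i-\min_i v^i$, and write $v\simeq v'$ when $v-v'$ is a multiple of $\mathbf 1=(1,\dots,1)$. Thus

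$$\Delta\log p=\log(\beta m\mathbf 1+sX)-(\log m)\mathbf 1.\tag{2}$$

One standard fact is used repeatedly [8]. If a martingale has $N_0=0$ and $E(\Delta N)^2\le\sigma^2$ at all times, then $N_T/T\to0$ a.s., and for all $R,R'>0$,

$$\Pr\{|N_T|>R+R'T\text{ for some }T\}\le\sigma^2/(RR').\tag{3}$$

With two assets, the rate at which $a$ invades a portfolio concentrated on $b$ is $E\log(\beta+sX^a/X^b)\ge sE\log(X^a/X^b)$. So the two invasion rates cannot both be negative. A third asset changes matters, even in the doubling-and-halving example familiar from [14].

**Proposition 2.1.** (Three assets and a large step) *Put $k:=\beta/s$. Let cash return $X^0=1+9k/32$, and let $(X^+,X^-)$ equal $(2,\frac12)$ or $(\frac12,2)$ with equal probability. For every $s$ close enough to 1 there are two nonempty open sets of interior initial portfolios with the following properties.*

- *From the first, with probability at least $0.99$, $p_t^0\to1$ and $T^{-1}\log S_T\to\log X^0<k/2$.*
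- *From the second, with probability at least $0.99$, $p^0_t\to0$ and $\liminf T^{-1}\log S_T\ge k/2$.*

**Proof.** By (2),
$$\Delta\log p^a=\log(X^a/m)+k(m/X^a-1)+O(k^2).$$
Up to $O(k)$,
$$E_t[m/X^0]=p^0+\tfrac54(1-p^0),\qquad E_t[m/X^\pm]=\tfrac54p^0+p^\pm+\tfrac{17}8p^\mp .$$
At $p^0=1$, both processes $\log(p^\pm/p^0)$ therefore have drift $-k/32+O(k^2)$. Their drifts stay below $-k/64$ nearby.

The process $\zeta:=\log p^0-\frac12\log(p^+p^-)$ has drift $k(p^0-\frac12)/16+O(k^2)$. Since $p^0\le e^\zeta$, this is below $-k/128$ whenever $\zeta\le-\log4$.

All increments are bounded. If we start deep enough in either region, (3) shows that with probability at least $0.99$ the region is never left and the corresponding processes tend to $-\infty$.

In the first case $m\to X^0$. In the second, the time average of $m$ tends to $5/4$. Sum the identity
$$\tfrac12\Delta\log(p^+p^-)=-\log m+k(\tfrac54m-1)+O(k^2)$$
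and use $p^+p^-\le1$. This gives $\liminf T^{-1}\log S_T\ge9k/16+O(k^2)$. $\square$

The example needs a large step. To handle every step and every game we use a different mechanism. Each of $n$ *main* assets gets a *levered* twin, exposed to the same shocks but far more strongly. The average holdings of the twins then record those of the main assets. A much weaker shock reads this record through a matrix of our choice. The reading works only if the two groups co-vary differently with one further, *outside* asset. The next section arranges that.

## 3. SECTOR SHARES AND THEIR ASYMMETRIES

Let $q=(q^O,q^M,q^L)$ list the shares of the outside, main and levered sectors. If the sectors return $Y=(Y^O,Y^M,Y^L)$, then (1) sends $q$ to
$$\Phi_Y(q):=\beta q+s\,qY/\langle q,Y\rangle .$$
Consider the *reference chain* driven by i.i.d. draws from six events:

| event | probability | $Y$ |
|---|---|---|
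| race $j$, for $j=O,M,L$ | $P_j:=(1-3\theta)\rho_j$ | unit vector $e_j$ |
| tilt | $\theta$ | $(1,1,1+z)$ |
| trade 1 | $\theta$ | $(1,1,1)$ |
| trade 2 | $\theta$ | $(1+u,1,1)$ |

Here $\rho_O=\rho_L=\rho\in(0,\frac12)$, $\rho_M=1-2\rho$, and $z,u\in[0,1]$. A race acts by $q\mapsto\beta q+se_j$, also on the boundary of the simplex. Let $\mathcal P$ be the transition operator.

**Proposition 3.1.** (Correctors) *For $\theta\ge0$ below a threshold depending only on $s$, the chain has a unique invariant law $\nu$, weakly continuous in the parameters. For each function $F$ of class $C^1$ or $C^2$ on the simplex there is a function $\hat F$ of the same class with*
$$\mathcal P\hat F-\hat F=\nu[F]-F,\qquad|\nabla\hat F|_\infty\le(2/s)|\nabla F|_\infty .$$

**Proof.** Races are affine with Lipschitz constant $\beta$. The other maps have first and second derivatives bounded by an absolute constant $C_0\ge1$. If $3\theta C_0^2\le s/2$, then
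$$|\nabla\mathcal PF|_\infty\le(1-\tfrac s2)|\nabla F|_\infty,\qquad|\nabla^2\mathcal PF|_\infty\le(1-\tfrac s2)|\nabla^2F|_\infty+|\nabla F|_\infty .$$
An invariant law $\nu$ exists by compactness. By these bounds $\mathcal P^tF\to\nu[F]$ geometrically, in $C^1$ or $C^2$ respectively. Hence $\nu$ is unique, and $\hat F:=\sum_{t\ge0}(\mathcal P^tF-\nu[F])$ has the stated properties. As the parameters converge, every weak limit of invariant laws is invariant for the limiting chain. This gives continuity. $\square$

Two constants will matter. The first concerns the reading of the record. For $\theta>0$ put
$$\phi_1:=s\beta,\qquad\phi_2:=s\beta(1+\beta uq^O)^{-2},\qquad\phi:=\phi_1+\phi_2,$$
$$\mu:=\nu[\phi_1q^L]/\nu[\phi q^L],\qquad f_j:=\theta(\mu\phi-\phi_1)q^j,\qquad\omega:=\nu[f_M].$$
By construction $\nu[f_L]=0$.

The second concerns growth. Under sector returns $Y$, the increment of $\log S+\sum_j\log q^j$ is
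$$\ell_Y(q):=\log\langle q,Y\rangle+\sum_j\log\big(\beta+sY^j/\langle q,Y\rangle\big).$$
For race $j$ this equals $\log(\beta q^j+s)+2\log\beta$, which is smooth up to the boundary. Let $\ell$ be the mean of $\ell_Y$ over the six events, and put $\Gamma:=\nu[\ell]$. Define
$$d(q):=\frac{\partial}{\partial Y^M}\big[\ell_Y(q)+\hat\ell(\Phi_Y(q))\big]_{Y=\mathbf 1}=s+(1-3s)q^M+sq^M\langle\nabla\hat\ell(q),e_M-q\rangle .$$
Finally, choose $\kappa>0$ so that
$$f:=s\theta-\kappa P_M\,s/(\beta q^M+s)$$
has $\nu[f]=0$, and put $\gamma:=\theta\nu[d]-\kappa P_M$.

**Proposition 3.2.** (Two asymmetries) *For every $s\in(0,1)$, the parameters can be chosen so that $\omega\ne0$, $\gamma\neq0$, and $P_M$ is as close to 1 as desired.*

**Proof.** Invariance gives $\nu[q^j]\ge P_j$. Also $d=1-2s+O(1-q^M)$ and $\kappa P_M/\theta=1+O(1-P_M)$, with constants depending only on $s$. So
$$\gamma/\theta=-2s+O(1-P_M).$$
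Fix $\rho$, and an upper bound for $\theta$, so small that this is nonzero and $P_M$ is as large as desired.

Next, $\omega=0$ iff $\nu[\phi_2q^j]/\nu[q^j]$ is the same for $j=M$ and $j=L$. We have $\phi_2=s\beta(1-2\beta uq^O+O(u^2))$. By continuity of $\nu$, a small $u>0$ will therefore do, provided that at $u=0$
$$\nu[q^Oq^M]/\nu[q^M]\ne\nu[q^Oq^L]/\nu[q^L].\tag{4}$$

Let $u=0$, so that both trades leave $q$ unchanged. Write $\bar q:=\nu[q]$, $\vartheta:=\theta/(1-3\theta)$, and $J(F):=\nu[F\circ\Phi-F]$, where $\Phi$ is the tilt. For $j=M,L$, invariance gives
$$s\bar q^j=s\rho_j+\vartheta J(q^j),\qquad(1-\beta^2)\nu[q^Oq^j]=s\beta(\rho\bar q^j+\rho_j\bar q^O)+\vartheta J(q^Oq^j).$$
Eliminating $\rho_j$,
$$(1-\beta^2)\frac{\nu[q^Oq^j]}{\bar q^j}=s\beta(\rho+\bar q^O)+\vartheta Q_j,\qquad Q_j:=\frac{J(q^Oq^j)-\beta\bar q^OJ(q^j)}{\bar q^j}.$$
Thus (4) holds for small $\theta>0$ if $Q_L\ne Q_M$ at $\theta=0$.

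At $\theta=0$, $\nu$ is the law of $\sum_{t\ge0}s\beta^te_{j_t}$, where the $j_t$ are i.i.d. with law $(\rho_j)$. The second and third power sums of the weights $s\beta^t$ are
$$\sigma_2=s/(1+\beta),\qquad\sigma_3=s^2/(1+\beta+\beta^2).$$
Hence, for $j=M,L$,
$$\nu[q^iq^j]=\rho_j[(1-\sigma_2)\rho_i+1_{i=j}\sigma_2],$$
$$\nu[q^Oq^jq^L]=\rho\rho_j[(1-3\sigma_2+2\sigma_3)\rho+1_{j=L}(\sigma_2-\sigma_3)].$$
The tilt changes each share $q^i$ by $szq^i(1_{i=L}-q^L)+O(z^2)$. Substituting,
$$\begin{aligned}Q_L-Q_M&=sz\rho\,[s(1-\sigma_2)-2(\sigma_2-\sigma_3)]+O(z^2)\\&=2s^3\rho z\Big[\frac1{1+\beta+\beta^2}-\frac1{1+\beta}\Big]+O(z^2).\end{aligned}$$
This is nonzero for small $z>0$. Choose $z$, then $\theta$, then $u$. $\square$

These parameters stay fixed from now on.

## 4. CONVERGENCE TO REPLICATOR DYNAMICS

Let $n\ge2$. Take any real $n\times n$ matrix $G$ and any $c\in\mathbb R^n$. Define
$$H:=\omega^{-1}G(I-\mathbf 1\mathbf 1^{\!\top}/n),\qquad b:=s\operatorname{diag}H+G\mathbf 1/(ns\theta),$$
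$$g:=c/\gamma,\qquad B:=1+\kappa\|g\|,$$
where $\operatorname{diag}H$ is the vector of diagonal entries. Note that $H\mathbf 1=0$. Fix $\alpha\in(0,\frac12]$ with $(1-P_j)\beta^{-2\alpha}<1$ for all $j$. For small $\varepsilon>0$ put $\eta:=\varepsilon^{10/\alpha}$ and $h:=\varepsilon^9$.

The market $\mathcal M_\varepsilon$ has one outside asset, $n$ main assets and $n$ levered assets. In each period, draw an event as in Section 3 and, independently, a uniform $\xi\in\{-1,1\}^n$. The returns are $e^{-\Gamma}$ times the following:

| event | outside | main | levered |
|---|---|---|---|
| race $O$ | $1$ | $\eta\mathbf 1$ | $\eta\mathbf 1$ |
| race $M$ | $\eta$ | $\mathbf 1+\varepsilon^5(B\xi-\kappa g)$ | $\eta\mathbf 1$ |
| race $L$ | $\eta$ | $\eta\mathbf 1$ | $\mathbf 1$ |
| tilt | $1$ | $\mathbf 1$ | $(1+z)\mathbf 1$ |
| trade 1 | $1$ | $\mathbf 1+\varepsilon^4\xi+\varepsilon^5(H\xi+g)+\varepsilon^9b$ | $\mathbf 1+\varepsilon^3\xi$ |
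| trade 2 | $1+u$ | $\mathbf 1+\varepsilon^4\xi$ | $\mathbf 1+\varepsilon^3\xi$ |

Let $x$ and $y$ be the proportions held within the main and levered sectors. Thus $p=(q^O,q^Mx,q^Ly)$. Below, $C$ and the constants in $O(\cdot)$ do not depend on $\varepsilon$, on time, or on the state.

**Theorem 4.1.** (Any game at any fixed step) *Run (1) in $\mathcal M_\varepsilon$ from an interior portfolio.*

*(a) For each $\delta>0$, the probability that*
$$\Big\|\log x_T-\log x_0-h\sum_{t<T}Gx_t\Big\|\le\delta(1+hT)\quad\text{for all }T\ge0\tag{5}$$
*tends to 1 as $\varepsilon\to0$. This holds uniformly over all interior $x_0$, and over $q_0,y_0$ with coordinates bounded away from zero. In particular, $x_{\lfloor\tau/h\rfloor}$ converges in probability, uniformly on bounded intervals, to the solution from $x_0$ of*
$$dx^i/d\tau=x^i\big[(Gx)^i-\langle x,Gx\rangle\big].\tag{6}$$

*(b) For all small $\varepsilon$, from every interior portfolio, almost surely*
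$$\limsup_{T\to\infty}\frac1T\Big|\log S_T-\varepsilon^5\sum_{t<T}\langle c,x_t\rangle\Big|\le C\varepsilon^6,\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}q_t^M\ge P_M-C\varepsilon^{10}.$$

The proof rests on two lemmas. Put $V:=\sum_j(q^j)^{-\alpha}\ge1$ and $r:=q^Ly+\varepsilon q^Mx$. Introduce corrected versions of $\log x$ and $\log S$:
$$Z:=\log x-\varepsilon\log y-\mu\varepsilon^2H\log y+\varepsilon^5\hat f(q)g+\varepsilon^8\hat f_L(q)Hy+\varepsilon^9\hat f_M(q)Hx,$$
$$\Lambda:=\log S+\sum_j\log q^j+\hat\ell(q)+\theta\varepsilon^5\langle g,x\rangle\hat d(q).$$

**Lemma 4.1.** (One-step drifts) *For small $\varepsilon$,*
$$\Delta\log y\simeq O(\varepsilon^3),\qquad E_t\Delta\log y\simeq-\theta\varepsilon^6\phi\,r+O(\varepsilon^8),\tag{7}$$
$$\Delta Z\simeq O(\varepsilon^5),\qquad E_t\Delta Z\simeq hGx+O(\varepsilon^{10}V),\tag{8}$$
$$E_t\Delta\Lambda=\varepsilon^5\langle c,x\rangle+O(\varepsilon^6V).\tag{9}$$

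**Proof.** The factor $e^{-\Gamma}$ leaves portfolios unaffected and subtracts $\Gamma$ from $\Delta\log S$. So we compute with the tabulated returns.

*Sector shares.* Let $\tilde Y$ be the realized sector returns, so that $q_{t+1}=\Phi_{\tilde Y}(q)$. In race $j$ we have $\tilde Y^j\in[\frac12,2]$ and $\eta/m\le\min\{1,2\eta/q^j\}\le2\varepsilon^{10}V$. Therefore
$$q_{t+1}=\beta q+se_j+O(\varepsilon^{10}V),\qquad\ell_{\tilde Y}=\ell_{e_j}+\log\tilde Y^j+O(\varepsilon^{10}V).\tag{10}$$
In a tilt, $\tilde Y=Y$. In a trade, $\tilde Y-Y=O(\varepsilon^3)$. The mean of this difference over $\xi$ is $\varepsilon^5\langle g,x\rangle e_M+O(\varepsilon^9)$ in trade 1, and zero in trade 2. Taylor's formula and Proposition 3.1 now give
$$E_t\Delta\hat F(q)=\nu[F]-F(q)+\begin{cases}O(\varepsilon^5V)&\text{if }F\in C^2,\\O(\varepsilon^3V)&\text{if }F\in C^1.\end{cases}\tag{11}$$

*Proportions within sectors.* Put $w:=s/(\beta m+s)$. By (2), the logarithms of the proportions in a sector with return vector $\mathbf 1+v$ change by $\log(\mathbf 1+wv)$, modulo $\mathbf 1$. Only trades move $y$. Only trades and race $M$ move $x$.

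In race $M$ we have $w=s/(\beta q^M+s)+O(\varepsilon^5)$. So $\Delta\log x\simeq O(\varepsilon^5)$, with mean
$$-\varepsilon^5\kappa g\,s/(\beta q^M+s)+O(\varepsilon^{10}).$$

In trade $k$, with $u_1:=0$ and $u_2:=u$, we have $m=1+u_kq^O+\varepsilon^3\langle r,\xi\rangle+O(\varepsilon^5)$. Hence
$$w=\frac{s}{1+\beta u_kq^O}-\varepsilon^3\phi_k\langle r,\xi\rangle+O(\varepsilon^5),$$
and the mean of $w\xi$ is $-\varepsilon^3\phi_kr+O(\varepsilon^5)$. Because $\xi\xi=\mathbf 1$, the quadratic term in the logarithm is common to all levered assets. Thus
$$\Delta\log y\simeq\varepsilon^3w\xi+O(\varepsilon^9).$$
This proves (7).

Likewise $\Delta\log x\simeq\varepsilon^4w\xi+O(\varepsilon^{12})$ in trade 2. In trade 1, with $v:=H\xi+g$ and $w=s+O(\varepsilon^3)$,
$$\Delta\log x\simeq\varepsilon^4w\xi+\varepsilon^5wv+\varepsilon^9(sb-s^2\xi v)+O(\varepsilon^{10}).$$
The term $\varepsilon^4w\xi$ cancels exactly in $\log x-\varepsilon\log y$. This gives $\Delta Z\simeq O(\varepsilon^5)$.

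In trade 1 the mean of $wv$ is $sg-\varepsilon^3\phi_1Hr+O(\varepsilon^5)$, and the mean of $\xi v$ is $\operatorname{diag}H$. Averaging over all events, and using the definitions of $f$ and $b$,
$$E_t\Delta(\log x-\varepsilon\log y)\simeq\varepsilon^5fg-\theta\varepsilon^8\phi_1Hr+\varepsilon^9G\mathbf 1/n+O(\varepsilon^{10}).$$
By (7) and $H\mathbf 1=0$, the first three terms of $Z$ then have joint drift
$$\varepsilon^5fg+\varepsilon^8f_LHy+\varepsilon^9(f_MHx+G\mathbf 1/n)+O(\varepsilon^{10})$$
modulo $\mathbf 1$.

Both $x$ and $y$ move by $O(\varepsilon^3)$. By (11), the last three terms of $Z$ therefore replace $f,f_L,f_M$ by their means $0,0,\omega$, at a cost $O(\varepsilon^{10}V)$. Since $\omega Hx+G\mathbf 1/n=Gx$, (8) follows.

*Growth.* Use (10) for the races, and Taylor's formula for $\ell_{\tilde Y}+\hat\ell\circ\Phi_{\tilde Y}$ in the trades. The first three terms of $\Lambda$ have joint drift
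$$\ell+\mathcal P\hat\ell-\hat\ell-\Gamma+\varepsilon^5\langle g,x\rangle(\theta d-\kappa P_M)+O(\varepsilon^6V),$$
where $\ell+\mathcal P\hat\ell-\hat\ell=\Gamma$. By (11), the last term of $\Lambda$ replaces $d$ by $\nu[d]$, at a cost $O(\varepsilon^8V)$. Since $\gamma g=c$, (9) follows. $\square$

It remains to keep $q$ and $y$ away from the boundary.

**Lemma 4.2.** (Tightness) *There are constants $\lambda,\varrho\in(0,1)$ and $K_0$ such that, with $W:=\sum_{i,k}(y^i/y^k)^\lambda$, for all small $\varepsilon$,*
$$E_tV_{t+1}\le\varrho V_t+C,\qquad\sup_tE[V_t^2+W_t]\le C(V_0^2+V_0W_0).$$
*Moreover, $V_t+W_t\le K_0$ infinitely often, almost surely.*

**Proof.** Every event gives $q^j_{t+1}\ge\beta q^j$. Race $j$ gives
$$1/q^j_{t+1}\le(1+2\eta/q^j)/s.\tag{12}$$
For $\alpha'\in\{\alpha,2\alpha\}$ it follows that
$$E_t(q^j_{t+1})^{-\alpha'}\le\big[(1-P_j)\beta^{-\alpha'}+(2\eta/s)^{\alpha'}\big](q^j)^{-\alpha'}+s^{-\alpha'}.$$
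For small $\varepsilon$ the bracket stays below a constant $\varrho<1$. This proves the bounds on $V$.

By (7), with $C$ independent of $\lambda\le1$, we have $|\Delta W|\le C\varepsilon^3W$ and
$$E_t\Delta W\le\lambda\varepsilon^6\big[-\theta\phi q^L\Sigma+C(\varepsilon+\lambda)W\big],\qquad\Sigma:=\sum_{i,k}(y^i/y^k)^\lambda(y^i-y^k).$$
The terms $(i,k)$ and $(k,i)$ in $\Sigma$ have a nonnegative sum. Keeping only the extreme pair, with ratio $R:=\max y/\min y$,
$$\Sigma\ge\frac{(R^\lambda-1)(1-1/R)}n\ge\frac{R^\lambda-2}{2n}\ge\frac W{2n^3}-1 .$$
So, with $c_1:=\theta s\beta/(2n^3)$,
$$E_t\Delta W\le\lambda\varepsilon^6\big[(C(\varepsilon+\lambda)-c_1q^L)W+C\big].$$

The restoring force is weak when $q^L$ is small, so we average it. Put $\chi:=2-q^L+\varepsilon V\ge1$. By (10),
$$E_tq^j_{t+1}\ge\beta q^j+sP_j-C\varepsilon^{10}V.\tag{13}$$
Together with the drift of $V$, this yields $E_t\Delta\chi\le q^L-c_2\chi$ for a constant $c_2>0$ and all small $\varepsilon$. In particular $E_t\chi_{t+1}\le2\chi$.

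Let $U:=W(1+c_1\lambda\varepsilon^6\chi)$, so that $W\le U\le2\chi W$. From
$$\Delta U=\Delta W+c_1\lambda\varepsilon^6(W\Delta\chi+\chi_{t+1}\Delta W)$$
we obtain
$$E_t\Delta U\le\lambda\varepsilon^6\big[(C(\varepsilon+\lambda)-c_1c_2)\chi W+C\big].$$
Fix $\lambda$ small. Then, for small $\varepsilon$, $E_t\Delta U\le\varepsilon^6(C-c_3U)$ with a constant $c_3>0$. Hence $\sup_tEU_t\le\max\{U_0,C/c_3\}$, which gives the bound on $W$.

Finally, the nonnegative process $U+\varepsilon^6V$ has drift at most $-\varepsilon^6$ whenever $V+W$ exceeds a suitable constant $K_0$. By optional stopping, the set $\{V+W\le K_0\}$ is reached a.s. from every state, and hence infinitely often. $\square$

**Proof of Theorem 4.1.** Summing the drift inequality for $V$ gives
$$\sum_{t<T}V_t\le C(V_0+T+|N'_T|),\tag{14}$$
where $N'$ is the martingale part of $V$. Its increments have bounded second moments, by Lemma 4.2.

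Let $N$ be the martingale part of $Z$, projected orthogonally to $\mathbf 1$. By (8), its increments are $O(\varepsilon^5)$. Also $\|\log y\|\le\lambda^{-1}\log W$ and $W\ge2$, so $\|Z-\log x\|\le C\varepsilon\log W$. The left side of (5) is therefore at most
$$\|N_T\|+C\varepsilon(\log W_0+\log W_T)+C\varepsilon^{10}(V_0+T+|N'_T|).$$

Suppose $V_0+W_0\le K$ for a fixed $K$. For small $\varepsilon$, the deterministic terms total less than $\frac\delta4(1+hT)$. By (3), the probability that either martingale term ever exceeds $\frac\delta4(1+hT)$ is at most a constant times $\varepsilon^{10}/h=\varepsilon$. By Markov's inequality, the corresponding probability for the term in $W_T$ is at most
$$\sup_tEW_t\cdot\sum_{T\ge0}\exp\{-\delta(1+hT)/(4C\varepsilon)\},$$
which tends to zero. This proves the claim about (5).

Solutions of (6) satisfy $\log x(\tau)\simeq\log x_0+\int_0^\tau Gx$, and $x$ is a Lipschitz function of $\log x$ in the seminorm $\|\cdot\|$. Gronwall's inequality completes (a).

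For (b), note that (14) gives $\limsup T^{-1}\sum_{t<T}V_t\le C$ a.s. Since $EV_T^2$ is bounded, Borel–Cantelli gives $\log q^j_T=o(T)$, and hence $\Lambda_T=\log S_T+o(T)$. For fixed $\varepsilon$, both $\Lambda$ and $q^M$ have bounded increments. Sum (9) and (13), and apply the strong law for martingales. $\square$

## 5. LONG-RUN GROWTH

Estimate (5) holds with high probability from suitable starting points. To reach almost sure conclusions from all of them, we let the process make repeated attempts.

Given $\delta,R>0$, let $\mathcal E_i$ be the event that at some time $t_0$ both of the following hold:

- $\log(x^i_{t_0}/x^k_{t_0})\ge R$ for all $k\ne i$;
- the shifted process $(x_{t_0+T})_{T\ge0}$ satisfies (5).

**Proposition 5.1.** (Capture) *For all small $\varepsilon$, from every interior portfolio, each $\mathcal E_i$ has positive probability and their union has probability one.*

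**Proof.** Call the races $O,L,M$ in succession, the last with $\xi=2e_i-\mathbf 1$, an *$i$-round*. It has positive probability and leaves $y$ unchanged. By the choice of $B$, it raises each $\log(x^i/x^k)$, $k\neq i$, by at least $s\varepsilon^5$. By (12), for small $\varepsilon$ it replaces each $1/q^j$ by at most $1/(s\beta^2)+1/(2q^j)$.

Put $K:=K_0+3(3/(s\beta^2))^\alpha$. From any state with $V+W\le K_0$, sufficiently many $i$-rounds lead to a state where $V+W\le K$ and all $\log(x^i/x^k)\ge R$. From there (5) holds with probability at least $\frac12$, provided $\varepsilon$ is small. With Lemma 4.2, this gives $\Pr(\mathcal E_i)>0$.

If $x^i$ is the largest coordinate at the outset, the number of rounds can be chosen independently of the state. So the conditional probability of $\bigcup_i\mathcal E_i$ exceeds a fixed positive number whenever $V_t+W_t\le K_0$. That happens infinitely often, and Lévy's zero-one law finishes the proof. $\square$

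A coordination game now yields lock-in.

**Theorem 5.1.** (Riches or ruin) *For every $s\in(0,1)$ there is a five-asset market in which, from every interior portfolio, almost surely*
$$\liminf T^{-1}\log S_T>0\qquad\text{or}\qquad\limsup T^{-1}\log S_T<0 .$$
*Each alternative has positive probability.*

**Proof.** Take $n=2$, $G=I$, $c=(1,-1)$, $\delta=\frac14$ and $R=3$. Put $\zeta:=\log(x^1/x^2)$. Then $(Gx)^1-(Gx)^2=\tanh(\zeta/2)>\frac34$ whenever $\zeta\ge2$.

On $\mathcal E_1$, (5) and induction give $\zeta_{t_0+T}\ge2+hT/2$. Hence $\langle c,x_t\rangle\to1$. Symmetrically, $\langle c,x_t\rangle\to-1$ on $\mathcal E_2$. Apply Proposition 5.1 and Theorem 4.1(b), with $C\varepsilon<1$. $\square$

An attracting heteroclinic cycle prevents time averages from converging [10]. The next proof checks that this survives the errors allowed in (5).

**Theorem 5.2.** (No growth rate) *For every $s\in(0,1)$ there is a seven-asset market in which, from every interior portfolio, almost surely*
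$$\liminf T^{-1}\log S_T<0<\limsup T^{-1}\log S_T .$$

**Proof.** Take $n=3$, $(Gx)^i=x^{i-1}-4x^{i+1}$ with indices modulo 3, and $c=(1,-1,0)$. Fix a small $\delta$, then $R\ge2$ with $e^{-\delta R}\le\delta$, and then a small $\varepsilon$ with $5h\le\delta$. Constants in $O(\cdot)$ are absolute in this proof.

On $\bigcup_i\mathcal E_i$, put $x(\tau):=x_{t_0+\lfloor\tau/h\rfloor}$ and $v(\tau):=\log x(0)+\int_0^\tau Gx$. Since $\|Gx\|\le5$, (5) gives
$$\|\log x(\tau)-v(\tau)\|\le2\delta(1+\tau).$$
Say that $i$ *leads* at time $\tau_0$ if, at that time,
$$v^i\ge v^{i-1}\qquad\text{and}\qquad D:=v^i-v^{i+1}\ge\max\{R,2(1+\tau_0)\}.$$
Some index leads at time 0. We claim that if $i$ leads at $\tau_0$, then $i+1$ leads at some time $\tau_1=\tau_0+D+O(\delta D)$, and that $\int_0^{\tau_1}x^i\ge\frac35\tau_1$.

By symmetry let $i=1$, and put $\zeta_k:=v^1-v^k$. Then
$$\dot\zeta_2=-1-3x^2+6x^3,\qquad\dot\zeta_3=4-9x^2-3x^3\ge1-6x^2 .$$
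On $[\tau_0,\tau_0+2D]$ we have $\|\log x-v\|\le5\delta D$. On that interval, therefore,
$$\zeta_k\ge6\delta D\quad\Longrightarrow\quad x^k\le e^{-\delta D}\le\delta .$$

Let $\tau'$ be the first time after $\tau_0$ at which $\zeta_2=6\delta D$, or $\tau_0+2D$ if that comes earlier. Until $\tau'$ we have $x^2\le\delta$, and so $\dot\zeta_3\ge\frac12$. Hence $x^3\le\delta$ on $[\tau_0+12\delta D,\tau']$, and
$$\int_{\tau_0}^{\tau'}(x^2+x^3)=O(\delta D).$$
It follows that $\tau'-\tau_0=D+O(\delta D)$ and $\zeta_3(\tau')\ge4D-O(\delta D)$.

Since $|\dot\zeta_3|\le5$, the inequality $x^3\le\delta$ persists for a further $12\delta D$ units of time. Meanwhile $\dot\zeta_2\le-\frac12$. So $\zeta_2$ vanishes at some time $\tau_1=\tau_0+D+O(\delta D)$. At that time
$$v^2=v^1,\qquad v^2-v^3\ge(4-O(\delta))D,\qquad1+\tau_1\le(\tfrac32+O(\delta))D .$$
Also $\int_{\tau_0}^{\tau_1}x^1=D+O(\delta D)$. For small $\delta$ the claim follows.

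The lead thus rotates forever. The time average of $\langle c,x\rangle$ is at least $\frac15$ whenever index 1 hands over the lead, and at most $-\frac15$ whenever index 2 does. Apply Proposition 5.1 and Theorem 4.1(b), with $C\varepsilon<\frac15$. $\square$

## 6. CONCLUDING REMARKS

For the investor, the stability of the mean motion does not settle the long run once the step is fixed. This is compatible with near-optimality. In a given market, the loss of growth against the best constant portfolio is at most $|A|s/(1-s)$ per period [15]. Our markets are tailored to $s$, and their growth rates differ from zero only by $O(\varepsilon^5)$. No claim is made that they are typical.

For the ecologist, assets are species, returns are fecundities, and $s$ is the common death rate. Theorem 4.1 and the proofs in Section 5 then show that i.i.d., frequency-independent fecundities suffice for priority effects and rock-paper-scissors succession, at every death rate in $(0,1)$.

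For the game theorist, replicator dynamics of matrix games approximate any $C^1$ flow on a simplex over bounded horizons, after a change of coordinates and from suitable initial states [1]. By Theorem 4.1(a), rule (1) inherits that property, with high probability, at every fixed step.

One question is left open. Path dependence arises with three assets for steps near 1, and with five assets for every step. Whether three or four suffice for small steps is not settled here.

## REFERENCES

[1] G. P. Andrade, R. Frongillo and G. Piliouras, Learning in matrix games can be arbitrarily complex, arXiv:2103.03405 (2021).

[2] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin (1990).

[3] A. Beygelzimer, J. Langford and D. Pennock, Learning performance of prediction markets with Kelly bettors, arXiv:1201.6655 (2012).

[4] G. Bottazzi and P. Dindo, Evolution and market behavior with endogenous investment rules, *J. Economic Dynamics and Control* 48, 121-146 (2014).

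[5] G. Bottazzi and D. Giachini, Far from the madding crowd: collective wisdom in prediction markets, *Quantitative Finance* 19 (2019).

[6] P. L. Chesson, The stabilizing effect of a random environment, *J. Math. Biology* 15, 1-36 (1982).

[7] P. L. Chesson and R. R. Warner, Environmental variability promotes coexistence in lottery competitive systems, *American Naturalist* 117, 923-943 (1981).

[8] Y. S. Chow, A martingale inequality and the law of large numbers, *Proc. Amer. Math. Soc.* 11, 107-111 (1960).

[9] S. D. Flåm, Portfolio management without probabilities or statistics, Economics Discussion Paper EDP-0508, University of Manchester (2005).

[10] A. Gaunersdorfer, Time averages for heteroclinic attractors, *SIAM J. Applied Math.* 52, 1476-1489 (1992).

[11] J. S. Hatfield and P. L. Chesson, Multispecies lottery competition: a diffusion analysis, in *Structured-Population Models in Marine, Terrestrial, and Freshwater Systems*, Chapman & Hall (1997).

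[12] A. Hening, D. H. Nguyen and P. Chesson, A general theory of coexistence and extinction for stochastic ecological communities, *J. Math. Biology* 82 (2021).

[13] W. Kets, D. Pennock, R. Sethi and N. Shah, Betting strategies, market selection, and the wisdom of crowds, *Proc. AAAI* 28 (2014).

[14] D. G. Luenberger, *Investment Science*, Oxford University Press (1998).

[15] L. Orseau, T. Lattimore and S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, *Proc. Algorithmic Learning Theory* (2017); arXiv:1901.02230.

[16] S. J. Schreiber, M. Benaïm and K. A. S. Atchadé, Persistence in fluctuating environments, *J. Math. Biology* 62, 655-683 (2011).

[17] S. Smale, On the differential equations of species in competition, *J. Math. Biology* 3, 5-7 (1976).
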